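# When Is a Linear Estimator Minimax? KL Divergence Constraints on Independent Input and Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive noise channel is studied when the input and the noise are independent and each lies in a Kullback–Leibler ball of positive radius around a nondegenerate Gaussian distribution. The means are not fixed. The resulting mean square error (MSE) game is shown to have a saddle point if and only if an explicit eigenvalue $\rho$ is at most one. For $\rho>1$, the minimax MSE strictly exceeds the largest MMSE, by a factor of up to two. Moreover, no affine estimator is then minimax, unless the radii lie on one of finitely many explicit half-lines, which can only occur if the reference covariances share an eigenvector. A convex program determines the minimax MSE up to a relative error $O((\log\varepsilon/\varepsilon)^{1/3})$ as the smaller radius $\varepsilon$ grows, uniformly in the dimension and the covariances. The saddle point criterion holds for every linear model with $m$ such independent sources. Over these models, the largest factor lost by affine estimators is of order $\log m$.

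## 1. Introduction and Problem Formulation

Kullback–Leibler (KL) balls around Gaussian distributions are a popular uncertainty model, in part because they lead to linear estimators. For known Gaussian noise and an uncertain input, Fauß, Zoubir, Dytso and Poor [1] showed that a Gaussian input maximizes the minimum mean square error (MMSE) and that the corresponding linear estimator is minimax; see also [2]. A linear estimator is also minimax when the ball constrains the joint distribution of input and output [3, 4]. In both cases, the tight upper bound on the MMSE is also a guarantee that a single estimator can meet.

In many applications, neither the input nor the noise is exactly Gaussian, but the two are known to be independent. The first model above excludes this case, and the second discards the independence. The feasible distributions now form a nonconvex set of product measures, so that the standard theory of minimax robustness [5] does not apply.

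In this paper, it is determined exactly when the conclusions of [1] on the upper bound and the robust estimator carry over to this setting. Beyond that point, the minimax MSE is determined asymptotically for large radii.

More precisely, let $Y=X+N$, where $X$ and $N$ are independent, take values in $\mathbb R^K$, and satisfy
$$
D\bigl(P_X\Vert\mathcal N(0,\Sigma_1)\bigr)\le\varepsilon_1,\qquad D\bigl(P_N\Vert\mathcal N(0,\Sigma_2)\bigr)\le\varepsilon_2. \tag{1}
$$
Here $D$ is the KL divergence, $\Sigma_1,\Sigma_2\succ0$ and $\varepsilon_1,\varepsilon_2>0$. Centering the reference distributions entails no loss of generality. As in [1], the actual means are restricted only through the divergence.

It is convenient to embed (1) in the linear model
$$
Y=AZ,\qquad X=BZ,\qquad Z=(Z_1,\dots,Z_m), \tag{2}
$$
where $A$ has full row rank and the sources $Z_i\in\mathbb R^{d_i}$ are independent. For radii $\varepsilon_i>0$, the feasible distributions of $Z$ are
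$$
\mathcal P=\bigl\{P_1\otimes\dots\otimes P_m : D\bigl(P_i\Vert\mathcal N(0,I)\bigr)\le\varepsilon_i\text{ for all }i\bigr\}.
$$
The channel (1) is the case $m=2$, $A=[\Sigma_1^{1/2},\Sigma_2^{1/2}]$, $B=[\Sigma_1^{1/2},0]$. With $\operatorname{mse}(f,P)=\mathbb E_P\|f(Y)-X\|^2$, the quantities of interest are
$$
U=\sup_{P\in\mathcal P}\inf_f\operatorname{mse}(f,P),\qquad
V=\inf_f\sup_{P\in\mathcal P}\operatorname{mse}(f,P),\qquad
L=\inf_{f\text{ affine}}\sup_{P\in\mathcal P}\operatorname{mse}(f,P).
$$
Thus $U$ is the tight upper bound on the MMSE, $V$ is the minimax MSE over all measurable estimators, and $U\le V\le L$. Since $\mathcal P$ is invariant under $Z\mapsto-Z$, an offset never reduces the worst case MSE, so only linear estimators need to be considered in $L$.

Section 2 states the results and Section 3 discusses them. The proofs are given in Section 4 and two examples in Section 5.

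A remark on notation: Vectors and matrices are partitioned according to the sources. The letter $S$ is reserved for positive definite block diagonal matrices with blocks $S_i$, and
$$
\psi(S_i)=\operatorname{tr}S_i-d_i-\log\det S_i .
$$
For $C\succeq0$, the MMSE under $Z\sim\mathcal N(0,C)$ is
$$
\ell(C)=\min_W\operatorname{tr}\bigl((B-WA)C(B-WA)^{\mathsf T}\bigr).
$$
This function is concave, nondecreasing and positively homogeneous. For $C\succ0$, the minimizer is $W_C=BCA^{\mathsf T}(ACA^{\mathsf T})^{-1}$, and the gradient of $\ell$ is $R^{\mathsf T}R$ with $R=B-W_CA$. Finally, $\omega(\varepsilon)$ denotes the solution $s\ge1$ of $s-1-\log s=2\varepsilon$. Since $s-1-\log s\ge s/2-1$, it holds that $\omega(\varepsilon)\le4\varepsilon+2$.

## 2. Result

Let $S^\circ$ maximize $\ell(S)$ subject to $\psi(S_i)\le2\varepsilon_i$ for all $i$. Put $W^\circ=W_{S^\circ}$ and $B-W^\circ A=[R_1,\dots,R_m]$. For every $i$ with $R_i\ne0$, the Karush–Kuhn–Tucker conditions provide an $\alpha_i>0$ such that
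$$
(S_i^\circ)^{-1}=I-\alpha_iR_i^{\mathsf T}R_i,\qquad\psi(S_i^\circ)=2\varepsilon_i. \tag{3}
$$
Summing over these $i$, define
$$
\rho=\lambda_{\max}\Bigl(\sum_i\alpha_iR_iR_i^{\mathsf T}\Bigr). \tag{4}
$$

**Theorem 1.** *In the model (2), $U=\ell(S^\circ)$ and $L\le mU$. Moreover, $V=U$ if and only if $\rho\le1$. In this case, $f(y)=W^\circ y$ and $\mathcal N(0,S^\circ)$ form a saddle point. Otherwise, no saddle point exists.*

For the channel (1), the first condition in (3) reads
$$
\Sigma_X^{-1}=\Sigma_1^{-1}-\alpha_1W_N^{\mathsf T}W_N,\qquad
\Sigma_N^{-1}=\Sigma_2^{-1}-\alpha_2W_X^{\mathsf T}W_X, \tag{5}
$$
where $\Sigma_X,\Sigma_N$ are the covariances of $X,N$, and $W_X=\Sigma_X(\Sigma_X+\Sigma_N)^{-1}=I-W_N$. The matrix in (4) becomes
$$
\alpha_1W_N\Sigma_1W_N^{\mathsf T}+\alpha_2W_X\Sigma_2W_X^{\mathsf T}. \tag{6}
$$

A linear estimator can be minimax even without a saddle point. To describe when this happens, suppose that $\Sigma_1$ and $\Sigma_2$ have a common eigenvector, with eigenvalues $\sigma_1^2$ and $\sigma_2^2$. Consider (5) with the particular multipliers
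$$
\alpha_1=\frac{\sigma_1+\sigma_2}{\sigma_1^2\sigma_2},\qquad\alpha_2=\frac{\sigma_1+\sigma_2}{\sigma_1\sigma_2^2}. \tag{7}
$$
There is at most one positive definite solution, because (5) is the stationarity condition of the strictly concave function $\ell(S)-\sum_i\psi(S_i)/\alpha_i$. If the solution exists and its matrix (6) has no eigenvalue above one, then the set of radii
$$
\varepsilon_1=D\bigl(\mathcal N(0,\Sigma_X)\Vert\mathcal N(0,\Sigma_1)\bigr)+\frac{\tau}{2\sigma_1^2},\qquad
\varepsilon_2=D\bigl(\mathcal N(0,\Sigma_N)\Vert\mathcal N(0,\Sigma_2)\bigr)+\frac{\tau}{2\sigma_2^2}, \tag{8}
$$
with $\tau>0$, is called an *exceptional half-line*. There are at most $K$ of these.

**Theorem 2.** *For the channel (1), $V=L$ if and only if $\rho\le1$ or $(\varepsilon_1,\varepsilon_2)$ lies on an exceptional half-line. On such a half-line,*
$$
V=\operatorname{tr}\bigl((\Sigma_X^{-1}+\Sigma_N^{-1})^{-1}\bigr)+\tau .
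$$
*In all remaining cases, $U<V<L$. In particular, if $\Sigma_1$ and $\Sigma_2$ have no common eigenvector, then an affine minimax estimator exists if and only if $\rho\le1$.*

The quantity that takes the place of $U$ beyond the threshold is the value of the convex program
$$
G=\max\bigl\{\ell(S+\Gamma):\ \Gamma\succeq0,\ \ \psi(S_i)+\operatorname{tr}\Gamma_{ii}\le2\varepsilon_i\text{ for all }i\bigr\}. \tag{9}
$$
Unlike $S$, the matrix $\Gamma$ need not be block diagonal. The feasible set is compact. Let $(S^*,\Gamma^*)$ be a maximizer and $W^*=W_{S^*+\Gamma^*}$.

**Theorem 3.** *Let $m=2$ in (2). Then $L=G$, and $f(y)=W^*y$ attains $L$. There is an absolute constant $c$ such that, if $\varepsilon=\min\{\varepsilon_1,\varepsilon_2\}\ge2$,*
$$
V\le G\le\Bigl(1+c\Bigl(\frac{\log\varepsilon}{\varepsilon}\Bigr)^{1/3}\Bigr)V. \tag{10}
$$
*In particular, $c$ does not depend on $A$, $B$ or the dimensions.*

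With many sources, the gain from nonlinear processing is unbounded.

**Theorem 4.** *In the model (2), $L\le G\le160\log(17m)\,V$. Conversely, for every integer $k\ge1$ and every $\varepsilon\ge1$, there is a model with $m\le25^k+1$ sources, all of radius $\varepsilon$, in which $L\ge\varepsilon k/4$ and $V\le256\,\varepsilon$.*

## 3. Discussion

1\) The threshold is caused by the means. For a single source, spending divergence on the covariance always harms a linear estimator more than spending it on the mean. For several independent sources, the error variances add, whereas the biases add before they are squared. The number $\rho$ is the gain from the best small joint shift of the means divided by its cost.

If the means are known to be zero, Lemma 1 below yields a saddle point for all radii. Saddle points of this Gaussian–linear type are the subject of related work on independent sources in Wasserstein balls [6, 7]. To the best of my knowledge, the criteria in Theorems 1 and 2 are new.

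2\) By (3), $\alpha_iR_i^{\mathsf T}R_i\preceq(1-1/\omega(\varepsilon_i))I$. Hence
$$
\rho\le\sum_{i=1}^m\Bigl(1-\frac1{\omega(\varepsilon_i)}\Bigr), \tag{11}
$$
with equality if $X$ is scalar and all $R_i\neq0$. Each summand is less than one and vanishes as $\varepsilon_i\to0$. This explains why no threshold appears in [1].

3\) In (9), $\Gamma$ is the covariance of a random vector of means, given which the sources are independent, as in Wyner's notion of common information [8]. An estimator therefore has to guard against *correlated* input and noise, although every feasible pair is independent.

4\) Theorem 3 combines two classical mechanisms. Widely spread means can be drawn from a Gaussian prior, which nearly obeys the constraints by concentration; this is Pinsker's argument [9]. Means that cancel at the output can be reduced to a single pair $\pm\nu$, as in the theorem of Melkman and Micchelli [10] on optimal recovery under two quadratic constraints. The new step is to split an arbitrary solution of (9) into these two parts at a cost that does not depend on the model. The logarithm in Theorem 4 has the same origin as in [11, 12], and the proof of its upper bound follows the approach of [11].

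5\) For $\rho>1$ and radii off the exceptional half-lines, no closed form is obtained for $V$ or for the minimax estimator. The proof of Theorem 2 does construct a nonlinear estimator that outperforms all affine ones. The exponent $1/3$ in (10) is not claimed to be optimal.

## 4. Proof

Upper bounds on $V$ are derived from an identity for the MSE of linear estimators. Lower bounds are derived from mixtures of product distributions. These tools are presented first.

### 4.1. Auxiliary results

If $D(P_i\Vert\mathcal N(0,I))$ is finite, then $P_i$ has a density, a mean $\mu_i$ and a covariance $C_i\succ0$. Since the Gaussian distribution maximizes entropy,
$$
2D\bigl(P_i\Vert\mathcal N(0,I)\bigr)\ge\psi(C_i)+\|\mu_i\|^2, \tag{12}
$$
with equality for Gaussian $P_i$. Also, for $H\succeq0$,
$$
\psi(C_i+H)\le\psi(C_i)+\operatorname{tr}H, \tag{13}
$$
and this inequality is strict if $H\ne0$.

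**Lemma 1.** *Let $R=B-WA=[R_1,\dots,R_m]$. Let $\lambda_i>0$ and $S$ satisfy $S_i^{-1}=I-R_i^{\mathsf T}R_i/\lambda_i$, and put $\Lambda=\operatorname{diag}(\lambda_iI)$. For every $P\in\mathcal P$ with mean $\mu$,*
$$
\operatorname{mse}(W,P)=\sum_i\lambda_i\Bigl[2D\bigl(P_i\Vert\mathcal N(0,I)\bigr)+\log\det S_i-2D\bigl(P_i\Vert\mathcal N(\mu_i,S_i)\bigr)\Bigr]-\mu^{\mathsf T}(\Lambda-R^{\mathsf T}R)\mu. \tag{14}
$$

*Proof.* Taking the expectation of the log-ratio of the two Gaussian densities gives
$$
2D\bigl(P_i\Vert\mathcal N(0,I)\bigr)-2D\bigl(P_i\Vert\mathcal N(\mu_i,S_i)\bigr)=\|\mu_i\|^2+\operatorname{tr}\bigl((I-S_i^{-1})C_i\bigr)-\log\det S_i .
$$
The right hand side of (14) therefore equals $\sum_i\operatorname{tr}(R_iC_iR_i^{\mathsf T})+\|R\mu\|^2$. By independence, this is $\mathbb E\|RZ\|^2$. ∎

With $\alpha_i=1/\lambda_i$, note the equivalence
$$
R^{\mathsf T}R\preceq\Lambda\iff\sum_i\alpha_iR_iR_i^{\mathsf T}\preceq I. \tag{15}
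$$
The next lemma is a case of the rank bound for semidefinite programs [13].

**Lemma 2.** *Let $m=2$, $\Gamma\succeq0$ and $Q$ be symmetric. There is a vector $\nu$ in the range of $\Gamma$ with $\|\nu_i\|^2=\operatorname{tr}\Gamma_{ii}$ for $i=1,2$ and $\nu^{\mathsf T}Q\nu\ge\operatorname{tr}(Q\Gamma)$.*

*Proof.* Consider the positive semidefinite matrices whose range lies in that of $\Gamma$ and whose two block traces equal those of $\Gamma$. This set is compact and convex, so $\operatorname{tr}(Q\,\cdot)$ is maximized at an extreme point. If this point had rank at least two, the symmetric matrices supported on its range would form a space of dimension at least three. A nonzero element of this space would have both block traces equal to zero. A small multiple of it could be added or subtracted, which contradicts extremality. ∎

**Lemma 3.** *Let $R=B-W^*A$. Then $(S^*,\Gamma^*)$ maximizes $\operatorname{tr}(R(S+\Gamma)R^{\mathsf T})$ over the feasible set of (9), and $\sup_{P\in\mathcal P}\operatorname{mse}(W^*,P)\le G$. If $m=2$, then $L=G$.*

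*Proof.* The first claim is the first order optimality condition for (9). By (12), a feasible $P$ with covariance $S$ and mean $\mu$ yields a feasible pair $(S,\mu\mu^{\mathsf T})$. This proves the second claim.

For $m=2$ and an arbitrary $W$, apply Lemma 2 to $\Gamma^*$ and $Q=(B-WA)^{\mathsf T}(B-WA)$. Then $\mathcal N(\nu,S^*)\in\mathcal P$, and the MSE of $W$ under this distribution is at least $\operatorname{tr}(Q(S^*+\Gamma^*))\ge G$. ∎

The last lemma permits mixtures whose components violate the constraints.

**Lemma 4.** *Fix $S$, $\Gamma\succeq0$ and $\nu\in\ker A$. Let $\mu=\chi\nu+\gamma$, where $\chi$ is a uniform random sign and $\gamma\sim\mathcal N(0,\Gamma)$ is independent of it. Put*
$$
q_i=\frac{\psi(S_i)+\|\mu_i\|^2}{2\varepsilon_i}.
$$
*Then*
$$
\ell(S+\Gamma)+\|B\nu\|^2\le V\cdot\mathbb E\prod_i\max\{1,q_i\}. \tag{16}
$$

*Proof.* Let $f$ have worst case MSE $v$. Fix $\mu$ and put $\theta_i=1/\max\{1,q_i\}$. By convexity of the divergence, the distribution
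$$
\theta_i\,\mathcal N(\mu_i,S_i)+(1-\theta_i)\,\mathcal N(0,I)
$$
lies in the $i$th ball. The product of these distributions dominates $(\prod_i\theta_i)\,\mathcal N(\mu,S)$ as a measure. Hence
$$
\operatorname{mse}\bigl(f,\mathcal N(\mu,S)\bigr)\le v\prod_i\max\{1,q_i\}.
$$
After averaging over $\mu$, one has $Z=\chi\nu+Z'$ with $Z'\sim\mathcal N(0,S+\Gamma)$ independent of $\chi$, and $Y=AZ'$. The average of the left hand side is thus
$$
\|B\nu\|^2+\mathbb E\|BZ'-f(AZ')\|^2\ge\|B\nu\|^2+\ell(S+\Gamma).\qquad∎
$$

### 4.2. Proof of Theorem 1

The MMSE of a feasible $P$ with covariance $S$ is at most the MSE of its best affine estimator, which is $\ell(S)$. By (12), $\ell(S)\le\ell(S^\circ)$. Since $P^\circ=\mathcal N(0,S^\circ)$ is feasible, $U=\ell(S^\circ)$.

By first order optimality, $S_i^\circ$ maximizes $\operatorname{tr}(R_iS_iR_i^{\mathsf T})$ subject to $\psi(S_i)\le2\varepsilon_i$. By (12) and (13), the second moment matrix of every feasible $Z_i$ satisfies this constraint. Therefore
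$$
\operatorname{mse}(W^\circ,P)\le m\sum_i\mathbb E\|R_iZ_i\|^2\le mU .
$$

Sources with $R_i=0$ do not affect the MSE of $W^\circ$ and are omitted whenever it is evaluated below. If $\rho\le1$, then (14) and (15), with $\lambda_i=1/\alpha_i$, give
$$
\operatorname{mse}(W^\circ,P)\le\sum_i\lambda_i(2\varepsilon_i+\log\det S_i^\circ)=\operatorname{mse}(W^\circ,P^\circ)=U
$$
for all $P\in\mathcal P$. Hence $(W^\circ,P^\circ)$ is a saddle point and $V=U$.

Conversely, suppose that $V=U$, as is the case whenever a saddle point exists. Choose estimators $f_n$ whose worst case MSE tends to $U$. By orthogonality,
$$
\mathbb E_{P^\circ}\|f_n(Y)-W^\circ Y\|^2=\operatorname{mse}(f_n,P^\circ)-U\to0 .
$$
A subsequence therefore converges to $W^\circ y$ for Lebesgue almost every $y$. Since $Y$ has a density under every feasible distribution, Fatou's lemma yields
$$
\operatorname{mse}(W^\circ,P)\le U\qquad\text{for all }P\in\mathcal P. \tag{17}
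$$

Let $b$ be a unit eigenvector for the eigenvalue $\rho$ in (4), and put $\mu_i=t\alpha_iR_i^{\mathsf T}b$. Then
$$
\|R\mu\|^2=t^2\rho^2,\qquad\sum_i\|\mu_i\|^2/\alpha_i=t^2\rho .
$$
Along the curve $S_i(\alpha)=(I-\alpha R_i^{\mathsf T}R_i)^{-1}$, for $0<\alpha\le\alpha_i$,
$$
\frac{\mathrm d}{\mathrm d\alpha}\psi(S_i(\alpha))=\alpha\,\frac{\mathrm d}{\mathrm d\alpha}\operatorname{tr}\bigl(R_iS_i(\alpha)R_i^{\mathsf T}\bigr)>0 .
$$
For small $t$, choose $S_i$ on this curve with $\psi(S_i)=2\varepsilon_i-\|\mu_i\|^2$. The distribution $\mathcal N(\mu,S)$ is feasible, and under it the MSE of $W^\circ$ equals
$$
U-t^2\rho+t^2\rho^2+o(t^2).
$$
By (17), $\rho\le1$. ∎

### 4.3. Proof of Theorem 2

In this subsection, $R=B-W^*A$, so that $R_1=(I-W^*)\Sigma_1^{1/2}$ and $R_2=-W^*\Sigma_2^{1/2}$. By Lemma 3, $L=G$.

*Step 1: optimality conditions.* First, both blocks of $R$ are nonzero. Suppose that $R_1=0$, that is, $W^*=I$. By Lemma 3, $(S^*,\Gamma^*)$ then maximizes $\operatorname{tr}(\Sigma_2(S_2+\Gamma_{22}))$. This forces $\Gamma^*_{22}=0$: otherwise, by the strict form of (13), the choice $\Gamma=0$, $S_2=S_2^*+\Gamma_{22}^*+tI$ would be feasible and better for small $t>0$. Hence $S^*+\Gamma^*$ is block diagonal and positive definite. But for independent nondegenerate Gaussian input and noise, the Bayes estimator is not the identity, a contradiction. The case $R_2=0$ is symmetric.

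The maximization in Lemma 3 satisfies Slater's condition. There are thus $\lambda_i\ge0$, obeying complementary slackness, such that $(S^*,\Gamma^*)$ maximizes
$$
\operatorname{tr}\bigl(R(S+\Gamma)R^{\mathsf T}\bigr)-\sum_i\lambda_i\bigl(\psi(S_i)+\operatorname{tr}\Gamma_{ii}\bigr)
$$
over all $S$ and all $\Gamma\succeq0$. Maximization over $\Gamma$ shows that $R^{\mathsf T}R\preceq\Lambda$. Hence $\lambda_i>0$, both constraints are active, and
$$
(\Lambda-R^{\mathsf T}R)\Gamma^*=0,\qquad(S_i^*)^{-1}=I-R_i^{\mathsf T}R_i/\lambda_i. \tag{18}
$$
It follows that
$$
G=\sum_i\lambda_i\bigl(\operatorname{tr}(S_i^*-I)+\operatorname{tr}\Gamma_{ii}^*\bigr)=\sum_i\lambda_i(2\varepsilon_i+\log\det S_i^*).
$$
For every $P\in\mathcal P$ with mean $\mu$, Lemma 1 now gives
$$
G-\operatorname{mse}(W^*,P)\ge2\min\{\lambda_1,\lambda_2\}\,D\bigl(P\Vert\mathcal N(\mu,S^*)\bigr). \tag{19}
$$
The remainder of the proof depends on whether $F=RS^*A^{\mathsf T}$ vanishes.

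*Step 2: if $F\ne0$, then $V<L$.* Let $e=RZ=X-W^*Y$. All feasible means lie in the ball $\|\mu\|^2\le2\varepsilon_1+2\varepsilon_2$. Let $r$ be the maximum of $\|R\mu\|$ on this ball. Choose a vector $u$ with $\|Fu\|>r$, and put
$$
g_0(y)=Fu\,\sinh(u^{\mathsf T}y).
$$
Under $\mathcal N(\mu,S^*)$, with $s=u^{\mathsf T}AS^*A^{\mathsf T}u$,
$$
\mathbb E\bigl[e\exp(\pm u^{\mathsf T}Y)\bigr]=(R\mu\pm Fu)\exp(\pm u^{\mathsf T}A\mu+s/2).
$$
Consequently, for all $\mu$ in the ball,
$$
\begin{aligned}
\mathbb E[e^{\mathsf T}g_0(Y)]&=\exp(s/2)\Bigl[\|Fu\|^2\cosh(u^{\mathsf T}A\mu)+(Fu)^{\mathsf T}R\mu\,\sinh(u^{\mathsf T}A\mu)\Bigr]\\
&\ge\|Fu\|\bigl(\|Fu\|-r\bigr)=:3a>0 .
\end{aligned}
$$
Clip the hyperbolic sine at a sufficiently high level. Since the Gaussian tails are uniform over the ball, this yields a bounded function $g$ with $\mathbb E[e^{\mathsf T}g(Y)]\ge2a$ under all these Gaussian distributions.

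For any two distributions $P,P'$, the Cauchy–Schwarz inequality gives
$$
\bigl|\mathbb E_P[e^{\mathsf T}g]-\mathbb E_{P'}[e^{\mathsf T}g]\bigr|\le\|g\|_\infty\bigl(\mathbb E_P\|e\|^2+\mathbb E_{P'}\|e\|^2\bigr)^{1/2}\|P-P'\|_1^{1/2}.
$$
Take $P\in\mathcal P$ and $P'=\mathcal N(\mu,S^*)$, for which the second moments are uniformly bounded. By (19) and Pinsker's inequality, there is a $\delta>0$ such that $\operatorname{mse}(W^*,P)\ge G-\delta$ implies $\mathbb E_P[e^{\mathsf T}g]\ge a$.

Now consider
$$
f(y)=W^*y+\eta\,g(y),\qquad\eta>0 .
$$
If $\operatorname{mse}(W^*,P)\ge G-\delta$, its MSE is at most $G-2\eta a+\eta^2\|g\|_\infty^2$. For all other feasible $P$, its MSE is at most $G-\delta+2\eta\sqrt G\,\|g\|_\infty+\eta^2\|g\|_\infty^2$. For small $\eta$, both bounds are below $G$, so that $V<L$.

*Step 3: if $F=0$, then $\rho\le1$ or the radii are exceptional.* If $\Gamma^*=0$, then $G\le U$, and $\rho\le1$ by Theorem 1. Assume that $\Gamma^*\neq0$.

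The definition of $W^*$ implies $R(S^*+\Gamma^*)A^{\mathsf T}=0$. Since $F=0$, it follows that $R\Gamma^*A^{\mathsf T}=0$, and (18) gives
$$
\Gamma^*A^{\mathsf T}=\Lambda^{-1}R^{\mathsf T}R\,\Gamma^*A^{\mathsf T}=0 .
$$
Moreover, $F=0$ means that $W^*=W_{S^*}$. Hence the covariances $\Sigma_X,\Sigma_N$ that correspond to $S^*$ solve (5) with $\alpha_i=1/\lambda_i$ and $W_X=W^*$. By (15), their matrix (6) is at most $I$.

Take any $\mu\neq0$ in the range of $\Gamma^*$. Since $A\mu=0$,
$$
b:=R\mu=\Sigma_1^{1/2}\mu_1=-\Sigma_2^{1/2}\mu_2\ne0 .
$$
The equation $\Lambda\mu=R^{\mathsf T}b$, which follows from (18), becomes
$$
\lambda_1\Sigma_1^{-1}b=W_N^{\mathsf T}b,\qquad\lambda_2\Sigma_2^{-1}b=W_X^{\mathsf T}b. \tag{20}
$$
Let $M=(\Sigma_X^{-1}+\Sigma_N^{-1})^{-1}$, so that $W_N=M\Sigma_X^{-1}$ and $W_X=M\Sigma_N^{-1}$. Inserting (5) into the first equation of (20) yields
$$
\lambda_1\Sigma_X^{-1}b=W_N^{\mathsf T}(I-W_N)b=\Sigma_X^{-1}MW_Xb .
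$$
Thus $\lambda_1b=MW_Xb$, and by symmetry $\lambda_2b=MW_Nb$. Adding these equations gives
$$
Mb=(\lambda_1+\lambda_2)b .
$$
With $w=\lambda_1/(\lambda_1+\lambda_2)$, it follows in turn that
$$
W_Xb=wb,\qquad\Sigma_N^{-1}b=M^{-1}W_Xb=\frac{w}{\lambda_1+\lambda_2}\,b,\qquad W_X^{\mathsf T}b=\Sigma_N^{-1}Mb=wb .
$$
By (20), $b$ is a common eigenvector of $\Sigma_1$ and $\Sigma_2$, with eigenvalues
$$
\sigma_1^2=\frac{\lambda_1}{1-w},\qquad\sigma_2^2=\frac{\lambda_2}{w}.
$$
Solving for $\lambda_1$ and $\lambda_2$ gives (7).

These eigenvalues do not depend on the choice of $\mu$, and $\|\mu_i\|^2=\|b\|^2/\sigma_i^2$. Decomposing $\Gamma^*$ into rank one terms therefore shows that $\operatorname{tr}\Gamma^*_{ii}=\tau/\sigma_i^2$ for some $\tau>0$. Since both constraints are active, (8) holds.

*Step 4: sufficiency.* If $\rho\le1$, then $V=L$ by Theorem 1. Now let the radii satisfy (8). Let $S$ correspond to the solution of (5) and (7), and put $\lambda_i=1/\alpha_i$ and $\bar R=B-W_XA$. Scale the common eigenvector $b$ so that $\|b\|^2=\tau$, and let $\nu=(b/\sigma_1,-b/\sigma_2)$. Then $A\nu=0$ and $\bar R\nu=B\nu=b$. Since $\lambda_1/\sigma_1^2+\lambda_2/\sigma_2^2=1$,
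$$
\nu^{\mathsf T}(\Lambda-\bar R^{\mathsf T}\bar R)\nu=0 .
$$
The distribution $\mathcal N(\nu,S)$ meets both constraints with equality. By (14) and (15), it maximizes the MSE of $W_X$, so that $L\le\ell(S)+\tau$. Lemma 4 with $\Gamma=0$ gives $V\ge\ell(S)+\tau$. Hence $V=L=\ell(S)+\tau$.

In all remaining cases, $V<L$ by Steps 2 and 3, and $U<V$ by Theorem 1. ∎

### 4.4. Proof of Theorem 3

In view of Lemma 3, only the second inequality in (10) remains to be shown. For $2\le\varepsilon<16$, it follows from $G=L\le2U\le2V$. Let $\varepsilon\ge16$ and $\delta=(\log\varepsilon/\varepsilon)^{2/3}$, so that $\delta\varepsilon_i\ge4$.

Lemma 4 is only effective if $\|\mu_i\|^2$ concentrates, which can fail when $\Gamma^*$ has large eigenvalues. These are removed by conditioning, and the MMSE lost in the process is recovered through a mean that cancels at the output.

*Step 1: removing the large directions.* Let $C=S^*+\Gamma^*$ and $Z\sim\mathcal N(0,C)$. By (13), $\psi(C_{ii})\le2\varepsilon_i$. An eigenvalue $s>\delta\varepsilon_i$ of $C_{ii}$ contributes at least $s/4$ to $\psi(C_{ii})$, so there are at most $8/\delta$ such eigenvalues. Let $JZ$ collect the coordinates of $Z_1$ and $Z_2$ along the corresponding eigenvectors.

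Write $Z=\hat Z+\tilde Z$, where $\hat Z=\mathbb E[Z\mid Y]$. The vector $\tilde Z$ is independent of $Y$ and lies in $\ker A$. Define
$$
\zeta=(J\hat Z,J\tilde Z),\qquad C'=\operatorname{Cov}(Z\mid\zeta),\qquad\Delta=\operatorname{Cov}\bigl(\mathbb E[\tilde Z\mid J\tilde Z]\bigr).
$$
The vector $\zeta$ consists of at most $32/\delta$ linear functionals of $Z$, and the range of $\Delta$ lies in $\ker A$. By independence,
$$
C'=\operatorname{Cov}(\hat Z\mid J\hat Z)+\operatorname{Cov}(\tilde Z)-\Delta,\qquad\operatorname{Cov}(Z\mid Y,\zeta)=\operatorname{Cov}(\tilde Z)-\Delta .
$$
In addition, $\zeta$ determines $JZ$. These facts imply
$$
C'+\Delta\preceq C,\qquad\ell(C')+\operatorname{tr}(B\Delta B^{\mathsf T})=G,\qquad C'_{ii}\preceq\delta\varepsilon_iI. \tag{21}
$$

*Step 2: restoring the product structure.* Write $\zeta=H_1Z_1+H_2Z_2$. Let $\Pi_i$ be the orthogonal projection onto the row space of $H_i$, which has dimension $h_i\le32/\delta$.

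Realize $Z$ as $\xi+\xi'$, with independent $\xi\sim\mathcal N(0,S^*)$ and $\xi'\sim\mathcal N(0,\Gamma^*)$. Since $\zeta$ is a function of $(\xi',\Pi_1\xi_1,\Pi_2\xi_2)$,
$$
C'\succeq\operatorname{diag}(T_1,T_2),\qquad T_i=\operatorname{Cov}(\xi_i\mid\Pi_i\xi_i).
$$
Put
$$
\Gamma'=C'-\operatorname{diag}(T_1,T_2)\succeq0,\qquad S_i'=T_i+\Pi_i .
$$
The matrix $T_i$ vanishes on the range of $\Pi_i$ and is a Schur complement of $S_i^*$ on the orthogonal complement. Hence $S_i'\succ0$. Since $S_i^*\preceq(4\varepsilon_i+2)I$, the determinant formula for Schur complements gives
$$
\log\det S_i'\ge\log\det S_i^*-h_i\log(4\varepsilon_i+2). \tag{22}
$$

By Lemma 2, there is a $\nu\in\ker A$ with $\|\nu_i\|^2=\operatorname{tr}\Delta_{ii}$ and $\|B\nu\|^2\ge\operatorname{tr}(B\Delta B^{\mathsf T})$. Apply Lemma 4 to $(S',\Gamma',\nu)$. Since $S'+\Gamma'\succeq C'$, the left hand side of (16) is at least $G$ by (21).

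*Step 3: controlling the divergences.* By (21), (22) and the feasibility of $(S^*,\Gamma^*)$,
$$
\begin{aligned}
2\varepsilon_i\,\mathbb Eq_i&=\operatorname{tr}(C'_{ii}+\Delta_{ii})+h_i-d_i-\log\det S_i'\\
&\le2\varepsilon_i+h_i\bigl(1+\log(4\varepsilon_i+2)\bigr).
\end{aligned}
$$
Since $(1+\log(4x+2))/x$ is decreasing,
$$
\mathbb Eq_i\le1+\kappa,\qquad\kappa=\frac{16\,(1+\log(4\varepsilon+2))}{\delta\varepsilon}.
$$
Furthermore, $\Gamma'_{ii}\preceq\delta\varepsilon_iI$, so that
$$
\operatorname{Var}\|\mu_i\|^2=2\operatorname{tr}\bigl((\Gamma'_{ii})^2\bigr)+4\nu_i^{\mathsf T}\Gamma'_{ii}\nu_i\le4\delta\varepsilon_i\,\mathbb E\|\mu_i\|^2\le8\delta\varepsilon_i^2(1+\kappa).
$$
Thus $\operatorname{Var}q_i\le2\delta(1+\kappa)$. Lemma 4 and the Cauchy–Schwarz inequality give
$$
G\le\Bigl(1+\kappa+\sqrt{2\delta(1+\kappa)}\Bigr)^2V .
$$
Both $\kappa$ and $\sqrt\delta$ are $O((\log\varepsilon/\varepsilon)^{1/3})$, with absolute constants. ∎

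### 4.5. Proof of Theorem 4

The inequality $L\le G$ is part of Lemma 3. Let $\beta=1/(4\log(17m))$. Draw $\mu\sim\mathcal N(0,\beta\Gamma^*)$ and then $Z\sim\mathcal N(\mu,S^*)$. The latter distribution is feasible on the event
$$
\Omega=\bigl\{\|\mu_i\|^2\le\operatorname{tr}\Gamma^*_{ii}\text{ for all }i\bigr\}.
$$
By Jensen's inequality, every nonzero centered Gaussian vector $\gamma$ satisfies $\mathbb E\exp(\|\gamma\|^2/(4\mathbb E\|\gamma\|^2))\le\sqrt2$. Hence
$$
\Pr(\Omega^c)\le\sqrt2\,m\exp\bigl(-1/(4\beta)\bigr)\le1/12 .
$$

Unconditionally, $Z$ is Gaussian. The error $e=X-\mathbb E[X\mid Y]$ is therefore Gaussian and independent of $Y$, and $\mathbb E\|e\|^2=\ell(S^*+\beta\Gamma^*)\ge\beta G$. Anderson's inequality [14] states that, among balls of a given radius, a centered Gaussian measure assigns the largest mass to the centered one. Together with the Paley–Zygmund inequality and $\mathbb E\|e\|^4\le3(\mathbb E\|e\|^2)^2$, this gives, for every $f$,
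$$
\Pr\bigl(\|X-f(Y)\|^2\ge\beta G/4\bigr)\ge\Pr\bigl(\|e\|^2\ge\beta G/4\bigr)\ge3/16 .
$$
The worst case MSE of $f$ is thus at least
$$
\mathbb E\bigl[\|X-f(Y)\|^21_\Omega\bigr]\ge\frac{\beta G}{4}\Bigl(\frac3{16}-\frac1{12}\Bigr)\ge\frac{\beta G}{40},
$$
which proves the first claim.

For the second claim, let $v_1,\dots,v_n$ be a $1/2$-net of the unit sphere of $\mathbb R^k$, with $n\le5^k$. Then $\|x\|\le2\max_j|v_j^{\mathsf T}x|$ for all $x$. Consider the model with $n^2+1$ sources
$$
X=\sqrt\varepsilon\,Z_0\in\mathbb R^k,\qquad Y_{jr}=v_j^{\mathsf T}X+Z_{jr},\qquad j,r=1,\dots,n .
$$
Let bars denote averages over $r$, and let $\hat X$ be the minimizer of $\max_j|\bar Y_j-v_j^{\mathsf T}x|$ of least norm. Then $\|\hat X-X\|\le4\max_j|\bar Z_j|$. By (12) and independence, $|\mathbb E\bar Z_j|^2\le2\varepsilon$ and $\operatorname{Var}\bar Z_j\le\omega(\varepsilon)/n$. Hence
$$
V\le16\bigl(4\varepsilon+2\omega(\varepsilon)\bigr)\le256\,\varepsilon .
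$$

Now let $W$ be a linear estimator with columns $w_l$, and let $H$ be the measurement matrix, whose rows are unit vectors. Choose $Z_0\sim\mathcal N(0,I)$ and noise distributions $\mathcal N(\pm\sqrt{2\varepsilon},1)$. Maximizing over the signs shows that the worst case MSE of $W$ is at least
$$
\varepsilon\|I-WH\|_{\mathrm F}^2+2\varepsilon\max_{\|u\|=1}\Bigl(\sum_l|u^{\mathsf T}w_l|\Bigr)^2 .
$$
If $\operatorname{tr}(WH)\le k/2$, the first term is at least $\varepsilon k/4$. Otherwise, $\sum_l\|w_l\|\ge\operatorname{tr}(WH)>k/2$. A uniformly random unit vector $u$ satisfies $\mathbb E|u^{\mathsf T}w|\ge\sqrt{2/(\pi k)}\,\|w\|$, so that the second term is at least $\varepsilon k/\pi$. Thus $L\ge\varepsilon k/4$. ∎

## 5. Numerical Examples

The first example shows how far the MMSE bound can lie below the minimax MSE. The second shows how early the threshold is reached when there are many sources.

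### 5.1. A white signal in white noise

Let $\Sigma_i=\sigma_i^2I$. By concavity and rotational symmetry, one may take $S_i^\circ=\omega(\varepsilon_i/K)I$. A saddle point therefore exists if and only if
$$
\frac1{\omega(\varepsilon_1/K)}+\frac1{\omega(\varepsilon_2/K)}\ge1 .
$$
This condition does not depend on the signal-to-noise ratio. For equal radii, the threshold is $(1-\log2)/2\approx0.153$ nats per dimension.

For $\sigma_1=\sigma_2=1$, the exceptional half-line is the diagonal $\varepsilon_1=\varepsilon_2=\varepsilon$ beyond this threshold, with $\Sigma_X=\Sigma_N=2I$. On it,
$$
U=\frac K2\,\omega(\varepsilon/K),\qquad V=2\varepsilon+K\log2 .
$$

| $\varepsilon/K$ | 0.153 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $U/K$ | 1.00 | 1.57 | 2.25 | 3.47 | 6.81 |
| $V/K$ | 1.00 | 1.69 | 2.69 | 4.69 | 10.69 |

The ratio $V/U$ tends to two, so the factor $m$ in Theorem 1 is sharp for the channel (1). For all unequal radii beyond the threshold, no affine estimator is minimax.

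Tuning the estimator to the MMSE-maximizing distributions can even be harmful. Keep $\sigma_1=\sigma_2=1$, let $\varepsilon_1=4\varepsilon_2$, and let $\varepsilon_2/K\to\infty$. Then $W^\circ\to0.8I$ and $U\sim0.8\cdot2\varepsilon_2$. Opposite means of lengths $\sqrt{2\varepsilon_1}$ and $\sqrt{2\varepsilon_2}$ raise the MSE of $W^\circ$ to $(1.44+o(1))\cdot2\varepsilon_2$. In contrast, $f(y)=y$ has worst case MSE $K\omega(\varepsilon_2/K)\sim2\varepsilon_2$. In the worst case, $W^\circ$ is thus about 1.6 dB worse than no processing at all.

### 5.2. Several sensors

Let $X$ be scalar and $Y_j=X+N_j$ for $j=1,\dots,n$, with $n\ge2$. The input has radius $\varepsilon_0$, and each of the independent noise terms has radius $\varepsilon$. All blocks $R_i$ are nonzero, so that (11) holds with equality. Whatever the reference variances, a saddle point exists if and only if
$$
n\Bigl(1-\frac1{\omega(\varepsilon)}\Bigr)\le\frac1{\omega(\varepsilon_0)} .
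$$
This requires
$$
\varepsilon<\frac12\Bigl(\frac1{n-1}-\log\frac n{n-1}\Bigr)\sim\frac1{4n^2}.
$$
With ten sensors, a tolerance of $0.003$ nats per sensor is already enough for the tight MMSE bound to be unattainable as a worst case guarantee.
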